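# Provably Shorter Scratchpads Beyond Constant Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Are hybrids of Gated DeltaNet and attention more expressive than transformers? Known separations from multi-layer full attention either restrict the transformer to constant precision or assume $\mathrm{TC}^0\ne\mathrm{NC}^1$. We give a separation that needs neither. We define a retrieval task on prompts of length $N$, over a vocabulary of polynomial size, which a three-layer hybrid of constant width and logarithmic precision solves with no scratchpad. Every pure attention decoder of constant depth and width needs $N^{\Omega(1)}$ scratch tokens, even with $N^{o(1)}$ bits of precision and arbitrary position-wise computation. With tokens of $O(\log^2N)$ bits the bound becomes $N^{1-o(1)}$, which is essentially optimal. Pure recurrent decoders with small state fail with any scratchpad. All models obey one arithmetic convention: stored tensors are rounded, and answers must tolerate tiny errors inside a kernel.

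## 1 Introduction

Several recent language models replace most attention layers by Gated DeltaNet layers [21]. Two results suggest that this adds expressive power. Steifer [1] gives a task, Parity-Conditioned Retrieval, which a hybrid solves at once and for which pure attention needs a polynomial scratchpad. His lower bound depends on constant precision. With logarithmic precision, one head can count the ones in the prompt, and a suitable position-wise map can read off the parity. Merrill et al. [2] treat logarithmic precision, but they assume $\mathrm{TC}^0\ne\mathrm{NC}^1$ and give no polynomial scratchpad bound.

We prove an unconditional scratchpad separation at logarithmic and higher precision. In our task the model reads a table $Y$ of bits, and then a program for two integer registers whose instructions have the form
$$\textbf{if } x_i\ge a \textbf{ then } x_j\leftarrow x_j+b .$$
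The program computes an address $x$. The model then reads offsets $o_t$, amounts $y_t$ and a claimed total $c$. It must decide whether
$$\sum_t y_t\,Y_{x+o_t}=c .$$

In a hybrid, the recurrent layer knows $x$ by the time the offsets arrive, so each offset token retrieves its own bit. In a transformer of bounded depth, the offset tokens do not know $x$. A scratchpad can compute $x$ afterwards, but causal masking keeps the result from reaching those tokens. The retrievals then have to be done in the scratchpad.

**Contribution.**

1. We show that one four-dimensional DeltaNet head with a floating-point state executes these programs. It needs neither negative eigenvalues nor positional encodings. Two attention layers complete the task.
2. We show that attention is a *lopsided* communication channel. A $d$-dimensional query needs to reveal only $O(d^2\log (dn))$ bits to a block of $n$ keys, whatever its precision.
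3. We deduce polynomial and nearly linear scratchpad lower bounds for attention decoders of every constant depth. The bounds allow arbitrary embeddings, feed-forward maps, residual streams and scratch alphabets.

**Precision convention.** Stored tensors are rounded to nearest. A fused kernel, such as an attention sum, may make a tiny error before this rounding, and the decoder must be correct whatever that error is. The transformer may demand far more accurate kernels than the hybrid does. A softmax decoder whose answer depends on the last internal bits of one particular kernel is not covered. For average-hard attention, the lower bound also holds with exact kernels.

**Scope.** Our vocabulary grows with $N$. A size of $(\log N)^{\omega(1)}$ already gives a separation, but we obtain none for a fixed alphabet. Like the parity cell of [1], our hybrid uses the rounding of its recurrent state after each token. We make no claim about Gated DeltaNet in exact arithmetic.

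## 2 Related work

### 2.1 Hybrid attention–recurrent decoders

The closest works are [1] and [2]. From them we take the pattern of retrieval conditioned on a tracked state. From [1] we also take the three-layer layout and the device of spreading one update over several tokens. Cooper et al. [3, 4] prove unconditional tradeoffs in which the attention window or working memory is bounded. Our lower bound allows full attention in every layer.

### 2.2 Transformer expressivity

Log-precision transformers lie in $\mathrm{TC}^0$ [8], which gives conditional lower bounds. Bhattamishra et al. [7] separate recurrent networks unconditionally from one-layer transformers. Scratchpad lower bounds are known for hard attention [9, 10].

Chen, Peng and Wu [5] proved unconditional lower bounds for multi-layer decoders without a scratchpad, also over a growing vocabulary. We borrow their idea of cutting the prompt into blocks of rapidly decreasing length. Their pointers run backwards through the prompt, and their task remains hard when recurrent layers are added [6]. Our pointers run forwards, so that a recurrent layer can follow them. This calls for a different argument.

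Our lemma on attention discards keys of negligible weight and approximates the rest by a polynomial, as in the algorithms of Alman and Song [11] and Gupta et al. [12]. We combine this with a simplicial cover of a hyperplane arrangement, as in point location [13]. The lower bound then draws on asymmetric communication [14], pointer chasing [15] and alternating extraction [16].

### 2.3 Recurrent neural-network expressivity

Merrill et al. [18] separate nonlinear recurrence from parallel architectures under complexity assumptions. It is known that rounding can make an affine map nonlinear [1, 19, 22]. Our comparison gadget adds and subtracts a large constant, a classical floating-point technique [20].

## 3 Preliminaries

Logarithms are binary, and $\langle n\rangle=\{0,\dots,n-1\}$.

### 3.1 Decoders

We use the architecture of [1]. Each layer has a token-mixing block and a position-wise ReLU network, both with residual connections.

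**Gated Attention ($\mathsf{GA}$).** A head of dimension $d$ computes affine images $q_i,k_i,v_i$ of the residual vector and RMS-normalizes $q_i$ and $k_i$. It then forms
$$u_i=\sum_{j\le i}A_{ij}v_j,\qquad A_{ij}=\frac{\exp(g\,q_i\cdot k_j)}{\sum_{j'\le i}\exp(g\,q_i\cdot k_{j'})}. \tag{1}$$
The result passes through a sigmoid gate and an output projection. In [1] the gain $g$ is $d^{-1/2}$. Here $g>0$ is a parameter, which corresponds to a learned scale in the normalization.

**Gated DeltaNet ($\mathsf{GDN}$).** A head computes $\ell_2$-normalized $q_i,k_i$, a value $v_i$, and gates $\alpha_i,\beta_i\in[0,1]$. From a fixed matrix $S_0$ it updates
$$S_i=\alpha_i\big(S_{i-1}-\beta_i(S_{i-1}k_i)k_i^\top\big)+\beta_iv_ik_i^\top . \tag{2}$$
It outputs $\operatorname{RMSNorm}(S_iq_i)$, again gated and projected. We use only $\alpha=1$ and $\beta\in\{1/2,1\}$, which are values of a rounded sigmoid.

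**General attention decoders.** The lower bound applies to a larger class than pure $\mathsf{GA}$ decoders. A *general attention decoder* has $L$ layers, each with $H$ heads of dimension $d$, and its hidden states lie in arbitrary sets. The following maps are arbitrary:

- the embedding of a token and its position;
- the maps from a hidden state to $q,k,v\in\mathbb F^d$, where $\mathbb F$ is the number format;
- the map from a hidden state and the $H$ head outputs to the next hidden state;
- the map from the last hidden state to the next token.

Each head is either a softmax head as in (1), or an *average-hard* head, for which $A_{ij}$ is uniform over the $j\le i$ that maximize $q_i\cdot k_j$.

### 3.2 Precision

A format is a finite set $\mathbb F\subset\mathbb R$, and $[\cdot]$ denotes rounding to a nearest element. A *kernel call* computes one coordinate of (1), of (2), or of $S_iq_i$. Each is a sum $\sum_s\tau_s$. In (1) the terms are the products $A_{ij}v_j[e]$, and in the other cases they are the monomials of the expanded expression.

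**Definition 3.1.** A decoder has *precision* $P$ if $|\mathbb F|\le2^P$ and every kernel call returns
$$\Big[\sum_s\tau_s+\eta\Big]\quad\text{for some }\eta\text{ with }|\eta|\le2^{-P}\sum_s|\tau_s| .$$
A computation that obeys this rule is *legal*. The decoder *solves* a promise problem with scratch budget $S$ if every legal computation on every promised prompt emits at most $S$ scratch tokens and then the correct answer.

Increasing $P$ only helps a decoder. Appendix A specifies the format used by the hybrid.

### 3.3 Two combinatorial facts

Identify $\langle2^r\rangle$ with the field $\mathrm{GF}(2^r)$ through a polynomial basis. For a power of two $\nu\le2^r$, let $\operatorname{hash}_\nu(V,W)\in\langle\nu\rangle$ consist of the lowest $\log\nu$ bits of the field product $VW$. The first fact is the usual leftover-hash calculation [17].

**Fact 3.2.** Let $\mathcal W\subseteq\mathrm{GF}(2^r)$ be nonempty. For all but at most $4\nu^22^r/|\mathcal W|$ elements $V$, the map $\operatorname{hash}_\nu(V,\cdot)$ takes every value in $\langle\nu\rangle$ at least $|\mathcal W|/(2\nu)$ times on $\mathcal W$.

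*Proof.* Let $\pi_V$ be the distribution of $\operatorname{hash}_\nu(V,W)$ for uniform $W\in\mathcal W$. Two distinct words collide for exactly a $1/\nu$ fraction of all $V$. Hence
$$\sum_V\sum_t\big(\pi_V(t)-1/\nu\big)^2=\sum_V\Big(\sum_t\pi_V(t)^2-1/\nu\Big)\le 2^r/|\mathcal W| .$$
Each exceptional $V$ contributes at least $1/(4\nu^2)$. ∎

**Fact 3.3.** Let $\mathcal A\subseteq\{0,1\}^m$ and $\mathcal Y\subseteq\langle2^r\rangle^m$ be nonempty. If the integer inner product is constant on $\mathcal A\times\mathcal Y$, then $\log|\mathcal A|+\frac1r\log|\mathcal Y|\le m$.

*Proof.* The direction spaces of the two real affine hulls are orthogonal, so their dimensions add up to at most $m$. An affine space of dimension $e$ projects injectively onto some $e$ coordinates. Thus $|\mathcal A|\le2^e$ and $|\mathcal Y|\le2^{r(m-e)}$ for some $e$. ∎

## 4 Main result

### 4.1 Task

**Definition 4.1 (Program-Conditioned Retrieval).** Fix a word length $R$. An instance has four parts.

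1. A *table* $Y_0,\dots,Y_{n-1}\in\{0,1\}$, where $n\le2^R$.
2. A *program*, which is a list of instructions "if $x_i\ge a$ then $x_j\leftarrow x_j+b$". Here $i,j\in\{1,2\}$, $a\in\langle2^R\rangle$, and $b$ is an integer with $|b|<2^R$. The registers start at $0$ and are promised to stay in $\langle2^R\rangle$. Let $x$ be the final value of $x_1$.
3. A list of *queries* $(o_t,y_t)\in\langle2^R\rangle^2$, with the promise $x+o_t<n$.
4. A *claim* $c\in\langle2^R\rangle$.

The answer is $\mathsf{YES}$ if $\sum_ty_tY_{x+o_t}=c$, and $\mathsf{NO}$ otherwise.

The prompt begins with enough blank tokens to make its total length $N$. It continues with one token $(w,Y_w)$ per table entry, six tokens $(I,1),\dots,(I,6)$ per instruction $I$, one token per query, and one token for the claim. The vocabulary has size $O(4^R)$.

**Theorem 4.2 (Scratchpad separation beyond constant precision).** There is an absolute constant $C$ such that the following hold for all $N\ge3$ and $R\ge1$.

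1. A hybrid with one $\mathsf{GDN}$ layer and two $\mathsf{GA}$ layers solves Program-Conditioned Retrieval with no scratchpad. Its model dimension is at most $C$, and its precision is $O(R+\log N)$.
2. If a general attention decoder with $L$ layers, $H$ heads of dimension $d$ and precision $P$ solves the task with scratch budget $S$, then
$$S+1\ \ge\ \frac{\min\big\{N,\ 2^{R/(CL^2Hd^2)}\big\}}{(P+R)^{CLd}} . \tag{3}$$
The same bound holds for decoders that are correct only with exact kernels ($\eta=0$), if all heads are average-hard and all value coordinates are multiples of $2^{-P}$ of magnitude at most $2^P$.
3. A pure $\mathsf{GDN}$ decoder that solves the task, with any scratch budget, has at least $\min\{N-2,2^R\}$ bits of recurrent state.

For arbitrary constants $L,H,d$, the theorem gives the following.

| Word length $R$ | Hybrid precision | Transformer precision | Transformer scratchpad |
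|---|---|---|---|
| $\omega(\log\log N)$ and $O(\log N)$ | $O(\log N)$ | $(\log N)^{O(1)}$ | $(\log N)^{\omega(1)}$ |
| $\Theta(\log N)$ | $O(\log N)$ | $N^{o(1)}$ | $N^{\Omega(1)}$ |
| $\Theta(\log^2N)$ | $O(\log^2N)$ | $N^{o(1)}$ | $N^{1-o(1)}$ |

The depth may also grow. For $R=\lceil\log^4N\rceil$, constant $H,d$ and polylogarithmic $P$, a budget $S\le\sqrt N$ forces $L=\Omega(\log N/\log\log N)$.

**Remark.** The last row is optimal up to the factor $N^{o(1)}$, since $N$ scratch tokens suffice for a two-layer general attention decoder. Each scratch token stores the registers and the running total. At step $t$, the first layer fetches prompt token $t$. If that token is a query, the second layer fetches the table bit. The output map then writes the updated state.

Sections 5, 6 and 7 prove the three items in order.

## 5 Hybrid upper bound

Let $\Lambda$ be the least power of two with $\Lambda\ge2^{R+10}N$, and let $p=6\log\Lambda$. The hybrid uses floating-point numbers with $p$ significant bits and has precision $P=2p$. We first build a lookup head, then a recurrent cell, and then combine them.

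### 5.1 Hard selection

**Lemma 5.1.** There is a two-dimensional $\mathsf{GA}$ head with the following property. If a position after the table holds a number $\xi$ within $1/50$ of a table address $w$, then the head's output there is within $\Lambda^{-4}$ of $Y_w$. At every position, the output is within $\Lambda^{-4}$ of $[0,1]$.

*Proof.* Put $\varepsilon=2^{-R}$. Before normalization, the query is $(1,\varepsilon\xi)$. The table token $(w',Y_{w'})$ has key $(1,\varepsilon w')$ and value $Y_{w'}$. All other tokens have key $(-1,0)$ and value $0$.

The derivative of $\arctan$ on $[-1,1]$ lies in $[1/2,1]$. So the query makes an angle of at most $0.02\varepsilon$ with the key of $w$, and at least $0.49\varepsilon$ with every other key. After normalization and rounding, the inner products differ by at least $\varepsilon^2/10$. With $g=\Lambda^3$, the other positions receive total weight at most $Ne^{-\Lambda}$. Kernel and rounding errors are $O(\Lambda^{-6})$. The last assertion holds because all values lie in $\{0,1\}$. ∎

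### 5.2 Gated DeltaNet register cell

**Lemma 5.2.** There is a four-dimensional $\mathsf{GDN}$ head whose projected output, at every position after the program and in every legal computation, is within $1/100$ of $x$.

The head keeps both registers and a work cell in one row of its state. It adds a large constant to the work cell, so that the sign of $x_i-a+\frac12$ decides the direction of rounding. Subtracting the constant exposes the outcome of the comparison. Appendix B gives the proof.

### 5.3 Putting it all together

**Theorem 5.3.** Item 1 of Theorem 4.2 holds.

*Proof.* Each quantity below has its own residual coordinate. The embedding supplies $o$ and $y$ on query tokens and $c$ on the claim token, and sets these coordinates to zero elsewhere. All output gates equal $1/2$, and the output projections undo this factor.

The $\mathsf{GDN}$ layer writes the approximation $\tilde x$ from Lemma 5.2. The first $\mathsf{GA}$ layer applies Lemma 5.1 with $\xi=\tilde x+o$ and obtains $\tilde Y$. Its feed-forward network writes
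$$\operatorname{ReLU}\big(y-2^R(1-\tilde Y)\big)-c .$$
Up to an error of $\Lambda^{-3}$, this equals $y_tY_{x+o_t}$ on query $t$, equals $-c$ on the claim, and is zero elsewhere.

The second $\mathsf{GA}$ layer averages these numbers uniformly. At the last position, the result is within $\Lambda^{-2}$ of
$$\frac1N\Big(\sum_ty_tY_{x+o_t}-c\Big).$$
This quantity is zero on positive instances and has magnitude at least $1/N$ on negative ones. The last feed-forward network takes the absolute value, and the logits compare it with $1/(2N)$. ∎

## 6 Pure Gated Attention lower bound

### 6.1 Charts

Fix a head. A *list* $X$ is a nonempty sequence of at most $n$ key–value pairs $(k_j,v_j)\in\mathbb F^d\times\mathbb F^d$. Give each pair $2d+1$ nonnegative weights:
$$w_{j,0}=1,\qquad w_{j,e}=\max(v_j[e],0),\qquad w_{j,d+e}=\max(-v_j[e],0)\qquad(1\le e\le d).$$
For a softmax head and $0\le e\le2d$, put
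$$F^X_e(q)=\sum_jw_{j,e}\exp(g\,q\cdot k_j).$$
For an average-hard head, let $s^X(q)=\max_jq\cdot k_j$, and let $F_e^X(q)$ be the sum of $w_{j,e}$ over the maximizers $j$.

A *chart* is a region $\sigma\subseteq\mathbb R^d$ together with functions $\hat F_0,\dots,\hat F_{2d}$ on $\sigma$. It is *valid* for $X$ if
$$|\hat F_e-F^X_e|\le2^{-P-2}F^X_e\quad\text{on }\sigma,\text{ for all }e.$$
For an average-hard head, the chart also carries a function that must equal $s^X$ on $\sigma$.

Valid charts give legal kernel outputs. Suppose the positions visible to a query $q$ are split into lists. Represent each list either exactly or by a valid chart whose region contains $q$. Add the contributions to get totals $\hat F_e$. For an average-hard head, add only over the lists that attain the overall top score. Let $F_e$ be the true totals. Then $(\hat F_e-\hat F_{d+e})/\hat F_0$ differs from the true output coordinate by at most
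$$3\cdot2^{-P-2}\,\frac{F_e+F_{d+e}}{F_0}\ \le\ 2^{-P}\sum_jA_{ij}\,|v_j[e]| . \tag{4}$$

**Lemma 6.1 (Attention is lopsided).** There is an absolute constant $C_0$ for which the following holds with
$$c_Q=C_0d^2\log(2dn),\qquad c_K=(P+\log n+1)^{C_0d}.$$
Every head has a family of at most $2^{c_K}$ charts such that, for every list $X$, the set $\mathbb F^d$ is covered by the regions of at most $2^{c_Q}$ charts from the family that are valid for $X$. In the exact-kernel case of Theorem 4.2, these charts satisfy $\hat F_e=F_e^X$.

Appendix C contains the proof. What matters is that $c_Q$ does not depend on $P$.

**Lemma 6.2 (Exchange).** Let $\mathcal X,\mathcal Z$ be nonempty finite sets. Suppose each element of $\mathcal X$ determines a list, and each element of $\mathcal Z$ determines a query. Then there are a chart and subsets $\mathcal X'\subseteq\mathcal X$, $\mathcal Z'\subseteq\mathcal Z$ with
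$$|\mathcal X'|\ge2^{-c_K}|\mathcal X|,\qquad|\mathcal Z'|\ge2^{-c_Q}|\mathcal Z|,$$
such that the chart is valid for all lists from $\mathcal X'$ and its region contains all queries from $\mathcal Z'$.

*Proof.* For each element of $\mathcal X$, Lemma 6.1 gives a valid chart whose region contains the queries of at least a $2^{-c_Q}$ fraction of $\mathcal Z$. Take the chart chosen most often. ∎

### 6.2 The hard prompts

Fix a decoder as in Item 2. We may assume that the right side of (3) exceeds $1$. This implies $L,H,d\le R$. Constants hidden in $O(\cdot)$ below do not depend on $C$, which we take sufficiently large.

Let $n$ be the largest power of two not exceeding one third of the numerator in (3). Put
$$r=\lfloor R/5\rfloor,\qquad J=3L,$$
and take $c_Q,c_K$ from Lemma 6.1. We have $n>(P+R)^{CLd}/6$ and $\log n\le R/(CL^2Hd^2)$. Therefore
$$r\ge104\,LH(J+1)\,c_Q,\qquad r>6\log n+6 . \tag{5}$$

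**Lemma 6.3.** Let $\nu\le2^r$ be a power of two, and let $m\le2^r$ be a positive integer. There is a program of $O(r^3)$ instructions which, for all $t,V,W\in\langle2^r\rangle$, changes the registers from $(t2^r+V,\ W)$ to $(\operatorname{hash}_\nu(V,W)\,2^r+W,\ 0)$. Another such program changes them to $(m\cdot\operatorname{hash}_\nu(V,W),\ 0)$. Both keep the registers in $\langle2^R\rangle$.

*Proof.* Suppose $x_i=\sum_{e<w}b_e2^e$ in binary and $j\ne i$. Fix nonnegative integers $\gamma_e$. For $e=w-1,\dots,0$, execute
$$\text{if }x_i\ge2^e\text{ then }x_j\leftarrow x_j+\gamma_e;\qquad\text{if }x_i\ge2^e\text{ then }x_i\leftarrow x_i-2^e .$$
This *pass* empties $x_i$ and adds $\sum_eb_e\gamma_e$ to $x_j$. A pass can move, copy and erase bits. It can also add two bits into an empty two-bit field, which then holds their AND and their XOR. So two passes overwrite any bit by the AND or the XOR of two given bits.

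A first pass discards $t$ and places $V$ next to $W$. Schoolbook multiplication and reduction modulo the field polynomial then take $O(r^2)$ gates. They use $2r-1$ bits for the product, one temporary bit and the two-bit field, so $w=4r+2\le R$ suffices. A last pass assembles the result. Each pass has $O(r)$ instructions. ∎

Let $C_1r^3$ bound the number of tokens in such a program together with one extra instruction. Let $\rho$ be the least power of two with
$$\rho\ge\max\{208\,LH\,c_K,\ C_1r^3\}.$$
Then $\rho\le(P+R)^{O(d)}$. Define $n_j=n/\rho^j$ for $0\le j\le J+1$, and put $m=n_{J+1}$. These numbers are powers of two, and
$$m\ge n/(P+R)^{O(Ld)},\qquad m\ge8R . \tag{6}$$

Between the blanks and the claim, a hard prompt has $J+2$ blocks.

- **Block $0$** is a table of $n$ bits, viewed as $n/m$ consecutive rows of $m$ bits.
- **Block $j$**, for $1\le j\le J$, is a program segment determined by an array $T_j\in\langle2^r\rangle^{n_j}$.
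- **Block $J+1$** lists the queries $(t,y_t)$ for $t\in\langle m\rangle$, where $y\in\langle2^r\rangle^m$.

Starting from $t_1=0$ and $W_0=1$, the program computes
$$W_j=T_j[t_j],\qquad t_{j+1}=\operatorname{hash}_{\nu_j}(W_{j-1},W_j)\qquad(1\le j\le J),$$
where $\nu_j=n_{j+1}$ for $j<J$ and $\nu_J=n/m$. It ends with $x=m\,t_{J+1}$. The task is then to compare $c$ with the inner product of $y$ and row $t_{J+1}$.

Segment $j$ works from the registers $(t_j2^r+W_{j-1},\,0)$. For $j=1$, one initial instruction sets this up. For each $t\in\langle n_j\rangle$, the segment executes
$$\text{if }x_1\ge t2^r\text{ then }x_2\leftarrow x_2+T_j[t];\qquad\text{if }x_1\ge(t+1)2^r\text{ then }x_2\leftarrow x_2-T_j[t].$$
This leaves $x_2=W_j$, and a program from Lemma 6.3 finishes the segment.

Each block $j\ge1$ has a fixed length of at most $13n_j$. Hence the blocks after any block $j$ contain at most $26n_j/\rho$ tokens in total. In particular, every block has at most $n$ tokens, and the prompt fits in $3n\le N$ positions.

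### 6.3 Reading the prompt

Let $\mathcal X_j$ be a set of possible contents of block $j$. Call $\mathcal X_0\times\dots\times\mathcal X_{J+1}$ *separated through layer $\ell$* if we have chosen, for each of its members, a legal computation of the first $\ell$ layers on the positions before the claim, such that:

- the hidden states of the blanks are constant;
- the hidden states in each block depend only on the content of that block.

Shrinking any factor preserves separation.

**Lemma 6.4.** There is a product separated through layer $L$ with the following properties. The sets $\mathcal X_1,\dots,\mathcal X_J$ are singletons, the tables in $\mathcal X_0$ differ pairwise on row $t_{J+1}$, and
$$|\mathcal X_0|\ge2^{7m/8},\qquad|\mathcal X_{J+1}|\ge2^{7rm/8}.$$

*Proof.* Start with all possible contents. This product is separated through layer $0$.

*Advancing one layer.* Suppose the product is separated through layer $\ell-1$. An *exchange* of layer $\ell$ consists of a head, a position in some block $j'$, and an earlier block $j<j'$. The query at that position depends only on block $j'$. The keys and values in block $j$ depend only on block $j$. We perform the exchange by applying Lemma 6.2, which shrinks $\mathcal X_j$ and $\mathcal X_{j'}$ and fixes a chart.

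After all exchanges of the layer, evaluate each head as follows. Use the fixed charts for earlier blocks, and use exact sums for the blanks and for the position's own block. This is legal by (4), and the result depends only on the position's own block. So the product is separated through layer $\ell$. The exchanges of a layer may be performed in any order.

*Cost.* Over all $L$ layers, the exchanges in which block $j$ supplies the keys reduce $\log|\mathcal X_j|$ by at most
$$(26n_j/\rho)\,LH\,c_K\le n_j/8 .$$
By (5), those in which it supplies the query reduce $\log|\mathcal X_j|$ by at most
$$13n_j\,LH(J+1)\,c_Q\le rn_j/8 .$$
Block $0$ never supplies a query, and block $J+1$ never supplies keys. So, as long as a set has been changed only by exchanges, it satisfies the corresponding bound among
$$|\mathcal X_0|\ge2^{7n/8},\qquad|\mathcal X_j|\ge2^{3rn_j/4}\quad(1\le j\le J),\qquad|\mathcal X_{J+1}|\ge2^{7rm/8}. \tag{7}$$

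*Schedule.* An exchange involves two blocks. An exchange of layer $\ell$ therefore misses some block $j\in\{3\ell-2,3\ell-1,3\ell\}$, and we assign it to *phase* $j$. We perform phases $1,\dots,J$ in order. Phase $j$ leaves $\mathcal X_j$ unchanged. After phase $j$, we shrink $\mathcal X_j$ to a singleton as described next.

*Keeping the pointer undetermined.* We maintain the following invariant at the start of phase $j$.

> $(I_j)$ The sets $\mathcal X_1,\dots,\mathcal X_{j-1}$ are singletons, so $t_j$ and $W_{j-1}$ are fixed. For every $t\in\langle\nu_j\rangle$, the set $\{T[t_j]:T\in\mathcal X_j\}$ contains at least $2^{3r/4}/(2n)$ words $W$ with $\operatorname{hash}_{\nu_j}(W_{j-1},W)=t$.

The invariant $(I_1)$ holds because $W_0=1$ and all arrays are available. Since phase $j$ does not change $\mathcal X_j$, the invariant $(I_j)$ still holds at the end of that phase.

Let $j<J$, and consider the end of phase $j$. The size of $\mathcal X_{j+1}$ is at most the product of the sizes of its coordinate projections. By (7), some coordinate $t\in\langle n_{j+1}\rangle$ has a projection $\mathcal W$ with $|\mathcal W|\ge2^{3r/4}$.

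By $(I_j)$, at least $2^{3r/4}/(2n)$ available values of $W_j$ give $t_{j+1}=t$. Fact 3.2, applied to $\mathcal W$ and $\nu_{j+1}$, has at most $4n^22^{r/4}$ exceptions. By (5), the first number exceeds the second. Choose a value of $W_j$ that gives $t_{j+1}=t$ and is not exceptional, and shrink $\mathcal X_j$ to one array that produces it. Fact 3.2 now gives $(I_{j+1})$.

*Choosing the row.* After phase $J$, the product is separated through layer $L$. By (7), some row $t$ takes at least $2^{7m/8}$ values on $\mathcal X_0$. By $(I_J)$, we can shrink $\mathcal X_J$ to one array that gives $t_{J+1}=t$. Finally, keep one table for each value of that row. ∎

### 6.4 Generating the scratchpad

**Theorem 6.5.** Item 2 of Theorem 4.2 holds.

*Proof.* Take the product from Lemma 6.4. Identify each table with its selected row, which gives a set $\mathcal A\subseteq\{0,1\}^m$, and put $\mathcal Y=\mathcal X_{J+1}$. All inner products are below $m2^r\le2^R$. Choose the claim $c$ to be the most frequent one. The set $E\subseteq\mathcal A\times\mathcal Y$ of positive instances then satisfies
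$$|E|\ge2^{-R}|\mathcal A||\mathcal Y| .$$

We process the claim position and then the generated positions, layer by layer and head by head. We maintain a subrectangle of $\mathcal A\times\mathcal Y$ on which all hidden states computed so far at these positions are constant. The next query $q$ is therefore constant. Only the contributions of blocks $0$ and $J+1$ can vary.

For each remaining table, choose a valid chart from Lemma 6.1 whose region contains $q$. Do the same for each remaining $y$. This splits the rectangle into at most $2^{2c_K}$ subrectangles, and we keep the one with the most members of $E$. On it, the two charts give a constant head output, which is legal by (4).

The generated tokens are thus constant too. Every legal computation answers after at most $S+1$ such positions. We end with a rectangle $\mathcal A'\times\mathcal Y'$ that has a constant answer and contains at least $2^{-\Delta}|\mathcal A||\mathcal Y|$ members of $E$, where
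$$\Delta=R+2c_KLH(S+1).$$
This rectangle meets $E$, so its answer is $\mathsf{YES}$, and all its inner products equal $c$. Moreover,
$$\log|\mathcal A'|\ge7m/8-\Delta,\qquad\log|\mathcal Y'|\ge7rm/8-\Delta .$$
Fact 3.3 gives $7m/4-2\Delta\le m$, so $\Delta\ge3m/8$. By (6),
$$S+1\ge\frac{m}{8c_KLH}\ge\frac{n}{(P+R)^{O(Ld)}} .$$
This proves (3) for large $C$. In the exact-kernel case, all charts used are exact, so every computation constructed above has $\eta=0$. ∎

**Remark.** The rounding in Item 1 serves only as a source of nonlinearity. For $0\le b<2^R$,
$$b\cdot\mathbf 1[x_i\ge a]=\operatorname{ReLU}\big(b-2^R\operatorname{ReLU}(a-x_i)\big),$$
and a negative $b$ is handled by subtracting such a term. So the separation also holds when the recurrent update is a constant-size ReLU network computing exactly on $O(R)$-bit integers.

## 7 Pure Gated DeltaNet lower bound

This is the usual state-counting argument, as in [1].

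**Theorem 7.1.** Item 3 of Theorem 4.2 holds.

*Proof.* Use tables of length $n=\min\{N-2,2^R\}$, the empty program, one query $(o,1)$ and the claim $1$. The answer is $\mathsf{YES}$ exactly when $Y_o=1$. Consider the computations with $\eta=0$. If two tables lead to the same recurrent state, the decoder generates the same tokens on both, for every $o$. The two tables must then be equal. So there are at least $2^n$ states. ∎

Theorems 5.3, 6.5 and 7.1 together prove Theorem 4.2.

## Appendix

### Appendix A: Floating-point precision

The hybrid's format consists of $0$ and the numbers $\pm\mu2^e$, where $\mu$ and $e$ are integers with $2^{p-1}\le\mu<2^p$ and $|e|\le4p$. It has at most $2^{2p}$ elements. For $|z|\le2^{4p}$,
$$|[z]-z|\le2^{-p}\max\{|z|,1\}.$$
The rule for breaking ties does not matter.

Affine maps, normalizations, activations and residual additions are evaluated exactly and then rounded. In particular, normalized keys are rounded before use. Kernel calls follow Definition 3.1 with $P=2p$. The recurrent state is rounded after every token.

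### Appendix B: Proof of Lemma 5.2

Put
$$\theta=\Lambda^{-1},\qquad U=\Lambda^2,\qquad M=2^{p-1}U .$$
Then $M$ and $M+U$ are consecutive elements of the format.

The first row of the state is $(\tilde x_1,\tilde x_2,z,0)$, initially zero. The second row is $(0,0,0,U)$, and the other rows are zero. Every key has fourth coordinate $0$, every value has the form $(v,0,0,0)$, and $\alpha=1$. All entries other than $\tilde x_1,\tilde x_2,z$ therefore stay exactly as they are. Indeed, a zero entry has only zero terms in (2), and a relative error of $2^{-2p}$ in $U$ is removed by rounding.

In exact arithmetic, the first row $s$ is updated by $s\leftarrow s+\beta(v-s\cdot k)k$. Let $e_1,\dots,e_4$ be the standard basis. For $\beta=1$, $v=0$ and $k\propto e_3-\tau e_i$, the update is
$$(\tilde x_i,\,z)\ \leftarrow\ \frac{\tilde x_i+\tau z}{1+\tau^2}\,(1,\ \tau). \tag{8}$$
For $\beta=1/2$ and $k=e_3$, it is $z\leftarrow(z+v)/2$.

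The six tokens of the instruction $(i,j,a,b)$ supply the following parameters. Every number in the table is representable.

| Token | $\beta$ | Key before normalization | $v$ |
|---|---|---|---|
| 1 | $1$ | $e_3$ | $0$ |
| 2 | $1$ | $e_3-\theta e_i$ | $0$ |
| 3 | $1/2$ | $e_3$ | $2U-\theta(a-\frac12)$ |
| 4 | $1/2$ | $e_3$ | $2M$ |
| 5 | $1/2$ | $e_3$ | $-M$ |
| 6 | $1$ | $e_3-(2b/U)e_j$ | $0$ |

Tokens outside the program use the parameters of token 1.

We show by induction that each token increases the error of each stored register by at most $1/\Lambda$. The error then always stays below $N/\Lambda\le2^{-10}$.

First we bound the numerical error of one step. The calculations below show that every state entry has magnitude at most $2U$, except for $z$ after token 4. Keys are affected by rounding only at tokens 2 and 6, where the effect on the state is at most $10\cdot2^{-p}U$. A kernel error is at most $2^{-2p}\cdot3M\le2\cdot2^{-p}U$. Rounding an entry of magnitude at most $2U$ costs at most $2\cdot2^{-p}U$. Since $2^{-p}U=\Lambda^{-4}$, every step agrees with exact arithmetic to within $\Lambda^{-3}$ in each entry. The one exception is the final rounding of $z$ at token 4.

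Let $x_1,x_2$ be the true registers before the instruction. Put $\delta=x_i-a+\frac12$ and $\chi=\mathbf 1[\delta>0]$. Then $\frac12\le|\delta|\le2^R$, and the instruction should add $b\chi$ to $x_j$.

1. Token 1 leaves $|z|\le\Lambda^{-3}$.
2. By (8) with $\tau=\theta$, token 2 leaves $|z-\theta x_i|\le\theta/100$. It changes $\tilde x_i$ by at most $\theta^22^{R+1}+2\Lambda^{-3}\le1/\Lambda$.
3. Token 3 leaves $z$ within $\theta/100$ of $U+\theta\delta/2$.
4. At token 4, the number to be rounded is within $\theta/100$ of $M+U/2+\theta\delta/4$. Since $\theta/8\le|\theta\delta/4|<1$, it rounds to exactly $M+\chi U$.
5. Token 5 leaves $z$ within $\Lambda^{-3}$ of $\chi U/2$.
6. At token 6, we have $\tau=2b/U$ and $|\tau|\le\theta$. By (8), the register $\tilde x_j$ becomes $\tilde x_j+b\chi$, up to an error of $\theta^22^{R+2}+2\Lambda^{-3}\le1/\Lambda$.

Every other change to a stored register is at most $\Lambda^{-3}$. This completes the induction.

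Finally, read the state with $q\propto e_1+e_4$. Up to numerical error, the read vector is a positive multiple of $(\tilde x_1,U,0,0)$. Apply RMS normalization, a gate of $1/2$ and an output weight of $U$ to its first coordinate. The result is
$$\frac{\tilde x_1}{\sqrt{1+\tilde x_1^2/U^2}}+O(2^{-p}U).$$
After the program, this is within $1/100$ of $x$. ∎

### Appendix C: Proof of Lemma 6.1

Put $G=P+4+\lceil\log n\rceil$, so that $n\exp(-G)\le2^{-P-4}$. Fix a number $B$ larger than the magnitude of every element of $\mathbb F$.

Let $\mathcal L$ be the set of affine functions $q\mapsto g\,q\cdot k+\ln w$, where $k\in\mathbb F^d$ and $w$ is either $1$ or the magnitude of a nonzero element of $\mathbb F$. Let $\mathcal G$ consist of the functions $\ell-\ell'$ and $\ell-\ell'-G$ for $\ell,\ell'\in\mathcal L$, and the $2d$ functions $B\pm q[s]$. These families do not depend on the list, and each member can be named with $O(dP)$ bits.

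Now fix a list $X$. Whenever $w_{j,e}>0$, put $\ell_{j,e}(q)=g\,q\cdot k_j+\ln w_{j,e}$. Let $\mathcal G_X\subseteq\mathcal G$ consist of the functions
$$\ell_{j,e}-\ell_{j',e},\qquad\ell_{j,e}-\ell_{j',e}-G,\qquad B\pm q[s].$$
It has $h\le2(2d+1)n^2+2d$ members.

**Regions.** Call a point a *vertex* if it is the unique common zero of some $d$ members of $\mathcal G_X$. There are at most $h^d$ vertices.

Take $q\in\mathbb F^d$. For each $f\in\mathcal G_X$, impose $f\ge0$, $f\le0$ or $f=0$, according as $f(q)$ is positive, negative or zero. These constraints define a bounded polyhedron that contains $q$, and its extreme points are vertices. By Carathéodory's theorem,
$$q=\sum_{s=0}^{d'}\lambda_sz_s,\qquad\lambda_s>0,\qquad\sum_s\lambda_s=1,$$
for affinely independent extreme points $z_0,\dots,z_{d'}$ with $d'\le d$. Let $\sigma$ be the set of all convex combinations of these points with positive coefficients.

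Every $f\in\mathcal G_X$ has constant sign on $\sigma$. For example, if $f(q)>0$, then all $f(z_s)$ are nonnegative and at least one is positive. The regions obtained in this way cover $\mathbb F^d$, and their number is at most
$$(h^d+1)^{d+1}\le2^{c_Q}.$$
A region can be named with $O(d^3P)$ bits, without reference to $X$, by listing the members of $\mathcal G$ that define its vertices.

**Softmax heads.** Fix $\sigma$ and $e$. If all $w_{j,e}$ vanish, take $\hat F_e=0$. Otherwise, consider only the indices $j$ with $w_{j,e}>0$. One function $\ell^*$ among the $\ell_{j,e}$ is maximal throughout $\sigma$. With $\gamma_j=\ell^*-\ell_{j,e}\ge0$,
$$F^X_e(q)=\exp(\ell^*(q))\sum_j\exp(-\gamma_j(q)).$$
The last sum is at least $1$. It therefore suffices to approximate it with additive error $2^{-P-2}$.

For each $j$, either $\gamma_j>G$ throughout $\sigma$, or $0\le\gamma_j\le G$ on the closure of $\sigma$. Drop the terms of the first kind. In the others, replace the exponential by its Taylor polynomial of degree $D=8G$ at zero. The remainder on $[0,G]$ is at most $G^{D+1}/(D+1)!\le\exp(-G)$. So the total error is at most $n\exp(-G)\le2^{-P-4}$.

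Write $q\in\sigma$ in barycentric coordinates $\lambda$, so that $\gamma_j(q)=\sum_s\lambda_s\gamma_j(z_s)$. The approximation is then the polynomial
$$\pi(\lambda)=\sum_{j\text{ kept}}\ \sum_{\mu_0+\dots+\mu_{d'}\le D}\ \prod_s\frac{(-\gamma_j(z_s)\lambda_s)^{\mu_s}}{\mu_s!}.$$
It has at most $(D+1)^{d+1}$ coefficients, each of magnitude at most $n\exp((d+1)G)$. Round each coefficient to a multiple of $2^{-P-4}(D+1)^{-(d+1)}$. As $0\le\lambda_s\le1$, this adds an error of at most $2^{-P-4}$. Each rounded coefficient takes $O(dG)$ bits. If $\hat\pi$ is the rounded polynomial, then
$$\hat F_e(q)=\exp(\ell^*(q))\,\hat\pi(\lambda(q))$$
has the required accuracy.

**Average-hard heads.** The set of maximizers is constant on $\sigma$. One maximizing key therefore determines $s^X$ on $\sigma$, and each $F^X_e$ is constant there. If it is nonzero, it equals the largest weight $w_{j,e}$ of a maximizer times a number in $[1,n]$. Store that weight exactly, and store the number to within $2^{-P-2}$. This takes $O(P+\log n)$ bits. In the exact-kernel case, $F_e^X$ is a multiple of $2^{-P}$ bounded by $n2^P$, so it can be stored exactly in $O(P+\log n)$ bits.

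**Counting.** In both cases, a chart is determined by a description of
$$O(d^3P)+O(d^2G)\,(8G+1)^{d+1}$$
bits, which can be decoded without knowing $X$. For large $C_0$, this is at most $c_K$. ∎
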